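# Closed-Form Reversible Retractions for Optimization on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization on manifolds commonly replaces the exponential map by a retraction that can be computed with matrix algebra. The parallel algorithm of Saparbayeva, Zhang and Lin also requires the retraction to be *reversible*: the curve it draws from one point to another must be the curve it draws back. We ask which compact manifolds have a retraction that is both algebraic and reversible. Among real flag manifolds, which include the Grassmannians, we prove that these are exactly the projective spaces and the manifold of complete flags in $\mathbb R^3$. We also give a general cohomological obstruction, and a stronger one when the inverse retraction is rational. The main step is a theorem of Bott–Samelson type for affine connections, which needs no metric and allows exceptional short geodesics.

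## 1 Introduction

Directions, subspaces and orthonormal frames are common parameters in statistics and machine learning. Algorithms that estimate them usually move by a retraction, such as a normalization, a QR or polar factorization, or a Cayley transform [1]. These maps are all algebraic, which is a large part of their appeal.

Saparbayeva, Zhang and Lin [16] use a retraction $\mathcal R$ to carry the surrogate loss method of Jordan, Lee and Yang [11] to manifolds. Given an iterate $\bar\theta$, machine $j$ minimizes
$$\mathcal L_j(\theta)-\langle\nabla\mathcal L_j(\bar\theta)-\nabla\mathcal L_N(\bar\theta),\ \mathcal R_{\bar\theta}^{-1}\theta\rangle ,$$
where $\mathcal L_j$ and $\mathcal L_N$ are the local and global losses. Their theory assumes that the two retraction curves between a pair of points coincide. Normalization on a sphere has this property, while the usual retraction on a Grassmannian does not. Could a better formula repair it?

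This question appears not to have been studied. We show that the obstacle is topological, so that neither a longer formula nor another embedding helps. Our results are the following.

1. An algebraic reversible retraction on a compact manifold comes from an affine connection whose geodesics are closed and of bounded length.
2. No such connection exists if the mod 2 cohomology is a complete intersection with relations of degree at most $\frac12\dim M+1$.
3. A real flag manifold has such a retraction exactly when it is a projective space or the manifold of complete flags in $\mathbb R^3$.
4. If the inverse retraction is rational, the mod 2 cohomology has a single generator.

Section 2 reviews earlier work, and Section 3 relates retractions to connections. Section 4 states the main theorems. Section 5 treats examples, including the two manifolds used in [16], and Section 6 concludes. The proofs follow the references.

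## 2 Related work

Bott [5] and Samelson [15] showed that a simply connected Riemannian manifold with periodic geodesic flow resembles a compact rank one symmetric space in cohomology; see [2]. The general proof uses Morse theory for the energy of paths. Frauenfelder, Labrousse and Schlenk [10] and Dahinden [8] extended the theorem to Reeb flows and positive Legendrian isotopies. Radeschi and Wilking [14] combined Morse theory with equivariant cohomology to exclude exceptional short geodesics on Riemannian spheres of dimension at least four.

A general affine connection provides neither an energy nor an invariant contact form. The closest result we know in that setting is due to LeBrun and Mason, who assume that

1. every geodesic is an embedded circle, and
2. the lifted geodesics form a locally trivial foliation of the projective tangent bundle.

**Theorem 1** ([13, Lemma 2.8]). *Under these conditions the manifold is compact, its fundamental group is finite, and any two points lie on a geodesic.*

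Their proof, like Samelson's, constructs a map of odd degree from a real projective space. We borrow this construction for Theorem 4. It cannot handle all algebraic retractions, because these can have exceptional short geodesics, and then no such map need exist (Section 5.1).

Theorems 2 and 3 assume neither condition. They use Steenrod squares to determine the fixed set of the half-period map, in the spirit of Bredon [6] and of Dwyer and Wilkerson [9].

## 3 Reversible retractions on manifolds

Throughout, $M$ is a closed connected smooth manifold of dimension $d\ge2$. A *retraction* is a smooth map $\mathcal R$ from a neighborhood of the zero section of $TM$ to $M$, with $\mathcal R_\theta(0)=\theta$ and $D\mathcal R_\theta(0)=\mathrm{id}$. Its local inverse $\mathcal R_\theta^{-1}$ is the *lifting*.

For nearby points, let $[\theta,\theta']$ be the arc $\{\mathcal R_\theta(t\mathcal R_\theta^{-1}\theta'):0\le t\le1\}$, and let $d_{\mathcal R}(\theta,\theta')$ be its length in a Riemannian metric $g$. The two requirements of [16] are:

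1. *Reversibility:* $[\theta,\theta']=[\theta',\theta]$.
2. *Triangle inequality:* $d_{\mathcal R}(\theta_1,\theta_2)\le d_{\mathcal R}(\theta_2,\theta_3)+d_{\mathcal R}(\theta_3,\theta_1)$.

We impose them only on points that are close together, which strengthens our nonexistence results.

We call $\mathcal R$ *algebraic* if $M$ is a semialgebraic submanifold of some $\mathbb R^K$ and $\mathcal R$ is semialgebraic near the zero section. This covers every smooth retraction given by finitely many arithmetic operations, comparisons, roots, and QR, polar, eigenvalue or singular value decompositions.

The lifting is *rational* if $q(\theta,\theta')\mathcal R_\theta^{-1}\theta'=\ell(\theta,\theta')$ near the diagonal of such an $M$, where $\ell$ is a polynomial map and $q$ is a polynomial that is not identically zero on $M\times M$. In that case $\mathcal R$ is algebraic. For example, the polar and QR retractions have rational liftings, since they are inverted by solving linear systems [12].

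An affine connection is *periodic* if its unparametrized geodesics all close up smoothly, with uniformly bounded length in an auxiliary metric. They may intersect themselves, and their lengths may jump.

**Proposition 1.**

(a) *A retraction is reversible if and only if its short arcs are unparametrized geodesics of a torsion-free affine connection.*

(b) *It satisfies the triangle inequality if and only if its short arcs are geodesics of $g$.*

(c) *If it is algebraic and reversible, the connection in (a) can be taken real analytic, and it is periodic.*

The second requirement therefore implies the first, and we study reversibility alone.

## 4 Existence of algebraic reversible retractions

Cohomology has coefficients in $\mathbb F_2$. Generators and relations are homogeneous of positive degree.

**Theorem 2.** *Suppose that*
$$H^*(M)=\mathbb F_2[x_1,\dots,x_k]/(f_1,\dots,f_k),\qquad \deg f_j\le \tfrac d2+1\ \text{ for all } j .$$
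*Then $M$ has no periodic connection. Hence it has no algebraic reversible retraction in any embedding.*

Let $\mathrm{Fl}(n_1,\dots,n_k)=O(N)/(O(n_1)\times\dots\times O(n_k))$, where $N=\sum n_i$. The Grassmannian of $p$-planes is $\mathrm{Gr}(N,p)=\mathrm{Fl}(p,N-p)$.

**Theorem 3.** *For a real flag manifold $M$ of dimension at least two, the following are equivalent.*

(a) *$M$ has an algebraic reversible retraction in some embedding.*

(b) *$M$ has a periodic connection.*

(c) *$M$ is a real projective space or $\mathrm{Fl}(1,1,1)$.*

The manifold $\mathrm{Fl}(1,1,1)$ has $d=3$ and relations of degrees $2$ and $3$. So the bound in Theorem 2 cannot be replaced by $(d+3)/2$.

**Theorem 4.** *If $M$ has a reversible retraction with rational lifting, then $H^*(M)$ is generated by one element and $|\pi_1(M)|\le2$.*

## 5 Examples

### 5.1 Spheres, projective spaces and eigenframes

Embed a sphere in the usual way, or a real, complex or quaternionic projective space by rank one projectors. Every geodesic is then a plane circle with acceleration normal to $M$. Hence the orthogonal projection of $\theta'-\theta$ onto $T_\theta M$ points along the geodesic from $\theta$ to a nearby $\theta'$. This projection is a polynomial lifting, and its retraction satisfies both requirements.

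The manifold $\mathrm{Fl}(1,1,1)$ is the set of symmetric $3\times3$ matrices with three given distinct eigenvalues, that is, the possible principal axes of a diffusion tensor. A tangent vector at $\theta$ is $[\Omega,\theta]$ for a unique skew matrix $\Omega$. Put
$$\mathcal R_\theta([\Omega,\theta])=Q\theta Q^T,\qquad Q=(I-\Omega/2)^{-1}(I+\Omega/2).$$
In three dimensions, the Cayley transform of $t\Omega$ is a rotation about the axis of $\Omega$. The arcs are therefore geodesics of the metric inherited from the bi-invariant metric on $SO(3)$, and both requirements hold.

A rotation about a principal axis closes after angle $\pi$, while a generic rotation needs $2\pi$. Since $H^1$ has dimension two, no map from $\mathbb{RP}^3$ to this manifold has odd degree. By Theorem 4, no reversible retraction on it has a rational lifting.

### 5.2 The Netflix Grassmannian and other matrix manifolds

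Take two subspaces with principal angles $0<\alpha_1<\alpha_2<\pi/2$, and the usual retraction $\operatorname{span}(U+tZ)$. In the plane of these two angles, the forward arc leaves the first subspace with slope $\tan\alpha_2/\tan\alpha_1$. The backward arc arrives there with slope $\sin2\alpha_2/\sin2\alpha_1$, so the arcs differ.

By Theorem 3, every algebraic retraction on $\mathrm{Gr}(N,p)$ with $2\le p\le N-2$ violates both requirements, at arbitrarily close points. This includes $\mathrm{Gr}(17770,10)$, which is used for the Netflix data in [16].

Theorem 2 gives the same conclusion for tori and for products of four or more spheres of equal dimension. It also covers the Stiefel manifold of $p$-frames in $\mathbb R^N$ when $5\le p<N$ and $N\ge9$, and hence $SO(N)$ for $N\ge9$. Indeed, that cohomology has $p$ generators and $p$ relations, the latter of degree at most $2N-2$ [4], while $d\ge5N-15\ge4N-6$.

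## 6 Conclusion

On a compact manifold, asking a retraction to be both algebraic and reversible restricts the topology. The restriction is global, since straight lines work inside any one algebraic chart. Our results concern the hypotheses of [16] and do not say that its algorithm fails. They show that an analysis covering algebraic retractions on a whole Grassmannian must do without those hypotheses.

We have not classified all manifolds with an algebraic reversible retraction. For example, our theorems leave open the manifolds of orthonormal 2-frames in $\mathbb R^N$, $N\ge4$, when the lifting is not rational.

## Proof of Proposition 1

(a) In a chart, set $\Gamma_\theta(v,v)=-\partial_t^2\mathcal R_\theta(tv)|_{t=0}$. This is quadratic in $v$, and by the chain rule it transforms as the Christoffel symbols of a torsion-free connection. Every retraction curve has zero covariant acceleration at its starting point.

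Let $c(t)=\mathcal R_\theta(tv)$. If $\mathcal R$ is reversible, $c([0,t_0])$ is also a retraction arc starting at $c(t_0)$. So the acceleration of $c$ at each small $t_0$ is tangent to $c$, and $c$ is a reparametrized geodesic. The converse follows from the uniqueness of short geodesics.

(b) Taking $\theta_3=\theta_1$ shows that $d_{\mathcal R}$ is symmetric. Also $d_{\mathcal R}=d_g+O(d_g^2)$ uniformly. Cut a short minimizing geodesic into $k$ equal pieces. The triangle inequality gives $d_{\mathcal R}\le d_g+O(1/k)$, so the retraction arc is minimizing. The converse is immediate.

(c) For any connection, parametrizing geodesics by arc length gives a complete flow $\psi_t$ on the unit tangent bundle $\pi:SM\to M$. With $\sigma v=-v$ we have $\sigma\psi_t\sigma=\psi_{-t}$. Write $\gamma_v(t)=\pi\psi_tv$.

**Lemma 1.** *If $t\mapsto\psi_tv$ is injective on a compact interval or a circle, then $\gamma_v$ has finitely many self-intersections there.*

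*Proof.* Otherwise the pairs of intersection times accumulate at some $(s,t)$, with $s\ne t$ because $\gamma_v$ is an immersion. Taking limits of secants gives $\psi_sv=\pm\psi_tv$. The plus sign contradicts injectivity. The minus sign makes $\psi_{(s+t)/2}v$ a fixed point of $\sigma$, which has none. ∎

Now let $\mathcal R$ be algebraic and reversible, and use Euclidean arc length. Smooth semialgebraic manifolds and maps are real analytic [3, Chapter 8]. Hence $\Gamma$ and the curves $\gamma_v$ are analytic.

Fix a small $\varepsilon$, and project the arcs $\{\mathcal R(tv):0\le t\le\varepsilon\}$, $v\in SM$, to a coordinate plane. By the Tarski–Seidenberg theorem, the projections are described by sign conditions on finitely many polynomials $p_l(v,\cdot)$. Each projection has empty interior, so it lies in the zero set of the product of those $p_l(v,\cdot)$ that are not identically zero. This product has degree at most some $\kappa$ independent of $v$ and of the plane. By analyticity it vanishes on the projection of all of $\gamma_v(\mathbb R)$.

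Consequently, for all but finitely many $c$, at most $\kappa^{K-1}$ points of $\gamma_v(\mathbb R)$ have $i$th coordinate $c$. If $\psi_tv$ is injective on $[0,T]$, Lemma 1 and the change of variables formula give
$$T\le\sum_{i=1}^K\int_0^T|\dot\gamma_{v,i}|\,dt\le K\kappa^{K-1}\operatorname{diam}M .$$
Thus all orbits are closed, with bounded period. ∎

## Proof of Theorem 2

Assume that $M$ has a periodic connection. The first step is standard [17].

**Lemma 2.** *The flow $\psi$ can be reparametrized to a smooth action $\phi$ of $\mathbb R/\mathbb Z$ that is free on a dense open set and satisfies $\sigma\phi_t\sigma=\phi_{-t}$.*

*Proof.* Let $h$ be the germ of the return map of a small transversal to an orbit. Nearby orbits close after boundedly many returns, so $h$ has a finite order $k$. Averaging a chart linearizes $h$. The time of the $k$th return is a smooth period function, and it is the least period on the dense open set where $\langle h\rangle$ acts freely.

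These local functions therefore agree on overlaps. They define a smooth function $T$ on $SM$, invariant under $\psi$ and $\sigma$. Put $\phi_tv=\psi_{tT(v)}v$. ∎

Together $\phi$ and $\sigma$ give an action of $O(2)$ on $SM$, and $\tau=\phi_{1/2}$ is not the identity. We will show that the cohomology forces $\tau=\mathrm{id}$.

Let $Y=EO(2)\times_{O(2)}SM$, and let $E\to Y$ be the standard plane bundle, with Stiefel–Whitney classes $w=w_1(E)$ and $e=w_2(E)$. The total Steenrod square satisfies $\mathrm{Sq}\,w=w(1+w)$ and $\mathrm{Sq}\,e=e(1+w+e)$.

The circle bundle of $E$ is homotopy equivalent to the projective tangent bundle $P=SM/\sigma$. Over $P$, the bundle $E$ is the sum of a trivial line and the tautological line $L$. Put
$$H=H^*(M),\qquad A=H^*(Y),\qquad C=H^*(P)=H[w]\Big/\Big(\sum_iw_i(M)w^{d-i}\Big).$$
Thus $C$ is free over $H$ on $1,w,\dots,w^{d-1}$.

**Lemma 3.** *Suppose $H$ has a presentation with generators of degree at most $d/2$ and relations of degree at most $d$. Then $e$ is not a zero divisor in $A$, and $A/eA=C$.*

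*Proof.* By the Gysin sequence it suffices to show that $A\to C$ is onto. Let $Y_r$ be the sphere bundle of $E^{\oplus r}$, so that $P\simeq Y_1\subset Y_2\subset\cdots$. The map $A\to H^*(Y_r)$ is onto in degrees below $2r-1$. It is therefore enough to prove, for all $r$:
$$H^*(Y_r)\to C\ \text{ is onto, with kernel } eH^*(Y_r).\tag{1}$$
This is clear for $r=1$. Assume it for $r$.

*The obstruction.* The space $Y_{r+1}$ is the double mapping cylinder of $Y_r\leftarrow Z\to Y_1$, where $Z=Y_r\times_YY_1$. The sphere bundle $Z\to Y_1$ has a diagonal section. Collapsing that section gives the Thom space of $\mathbb R^{r-1}\oplus L^{\oplus r}$. Hence
$$H^*(Z)=C\oplus Cs,\qquad \deg s=2r-1,\qquad \mathrm{Sq}\,s=(1+w)^rs .$$
In particular $s^2=ws$ if $r=1$, and $s^2=0$ otherwise.

Given $a\in H$, lift it to $H^*(Y_r)$ and write the pullback to $Z$ as $a+(Da)s$. By (1) this does not depend on the lift, since $e$ vanishes on $Z$. The map $D:H\to C$ lowers degrees by $2r-1$ and satisfies
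$$D(ab)=a\,Db+b\,Da+\mathbf 1_{r=1}\,w\,Da\,Db,\qquad D(\mathrm{Sq}\,a)=(1+w)^r\,\mathrm{Sq}(Da).\tag{2}$$

*The obstruction vanishes.* Suppose $D\ne0$. Let $C_t=H^{\ge t}C$, and take the largest $t$ with $D(H)\subset C_t$. Then $D$ induces a nonzero map
$$\bar D:H\to C_t/C_{t+1}=H^t\otimes\mathbb F_2[w]/(w^d).$$

If $r=1$ and $t=0$, let $a_0$ denote the degree zero part of $a$. By (2), $a\mapsto a_0+w\bar Da$ is a graded ring map $H\to\mathbb F_2[w]/(w^{d+1})$, and it is nonzero in some positive degree. The relations have degree at most $d$, so this map lifts to $\mathbb F_2[w]$. That is impossible, because $H^{>0}$ is nilpotent.

In every other case, (2) shows that $\bar D$ kills products of positive degree classes. It therefore vanishes above degree $d/2$. Choose $a$ of the largest degree with $\bar Da=bw^j\ne0$. Then $j+2r-1\le d/2$, so $2j+r\le d-1$. By (2),
$$\bar D(\mathrm{Sq}^{j+r}a)=bw^{2j+r}\ne0,$$
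contrary to the choice of $a$. Thus $D=0$.

*The induction step.* By (1), lifts of $H$ together with $w$ and $e$ generate $H^*(Y_r)$. The Mayer–Vietoris sequence now shows that $H^*(Y_{r+1})\to H^*(Y_r)$ is onto.

The quotient $Y_{r+1}/Y_r$ is the Thom space of $E^{\oplus r}$ over the last copy of $Y_1$. The inclusion of that copy is homotopic to the inclusion of the first, so it is onto in cohomology. Hence $H^*(Y_{r+1},Y_r)$ is generated over $H^*(Y_{r+1})$ by the Thom class, whose image is $e^r$. The kernel of restriction to $Y_r$ is therefore $e^rH^*(Y_{r+1})$, and (1) follows for $r+1$. ∎

An *unstable algebra* is a graded commutative $\mathbb F_2$-algebra with operations $\mathrm{Sq}^i$ that satisfy $\mathrm{Sq}^0=\mathrm{id}$, the Cartan formula, the Adem relations, $\mathrm{Sq}^{\deg a}a=a^2$, and $\mathrm{Sq}^ia=0$ for $i>\deg a$. For $z$ of degree one and $a$ homogeneous, put
$$\mathrm{St}_z(a)=\sum_iz^{\deg a-i}\,\mathrm{Sq}^ia .$$
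This defines a ring map with $\mathrm{St}_z(z)=0$. If $y,z$ are adjoined variables of degree one, the Adem relations on $a$ are equivalent to the identity [7]
$$\mathrm{St}_y\mathrm{St}_z(a)=\mathrm{St}_z\mathrm{St}_y(a).\tag{3}$$

Call a *model* an unstable algebra $\hat A$ over $\mathbb F_2[w,e]$, together with a map $\hat A\to A$ of such algebras, satisfying three conditions:

- $e$ is not a zero divisor in $\hat A$;
- $\hat A/e\hat A=H[w]$ as unstable algebras;
- modulo $e$, the map is the quotient map $H[w]\to C$.

**Lemma 4.** *Under the hypotheses of Lemma 3, no model exists.*

*Proof.* Suppose $\hat A$ is a model. Restrict the action to $\langle\sigma,\tau\rangle$. The resulting equivariant cohomology is that of the projective bundle of $E$:
$$B=H^*_{\langle\tau\rangle}(P)=A[u]/(u^2+wu+e),$$
where $u$ is the degree one generator for $\langle\tau\rangle$. Set $u'=u+w$, so that $e=uu'$.

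Define the unstable algebra $\hat B=\hat A\otimes_{\mathbb F_2[w,e]}\mathbb F_2[u,u']$, which maps to $B$. Since $B$ and $\hat B$ are free over $A$ and $\hat A$, neither $u$ nor $u'$ is a zero divisor in them. Moreover $B/u=C$, and both $\hat B/u$ and $\hat B/u'$ equal $H[w]$.

Let $m\in\hat A$ lift the nonzero class $\mu\in H^d$. For $i>0$ we have $\mathrm{Sq}^i\mu=0$, so $\mathrm{Sq}^im$ is divisible by $e$. It follows that
$$\mathrm{St}_u(m)\equiv w^d\mu\not\equiv0\pmod{u'}.\tag{4}$$
It also follows that $\mathrm{St}_y(m)\equiv y^dm \pmod u$. Putting $z=u$ in (3) gives
$$\mathrm{St}_y\mathrm{St}_u(m)=\mathrm{St}_u(y^dm)=y^d(y+u)^d\,\mathrm{St}_u(m).$$
At $y=1$ this says that $\mathrm{Sq}\,\mathrm{St}_u(m)=(1+u)^d\,\mathrm{St}_u(m)$.

Write $\mathrm{St}_u(m)=u^jb$ with $b\notin u\hat B$. Then $(1+u)^j\mathrm{Sq}\,b=(1+u)^db$. So the nonzero image $\bar b\in\hat B/u=H[w]$ is fixed by $\mathrm{Sq}$. Since $\mathrm{Sq}$ doubles the degree in $w$ of any nonzero polynomial, $\bar b$ lies in $H$. Hence $\deg b=2d-j\le d$. On the other hand, (4) gives $j\le d$. Thus $j=d$ and $\bar b=\mu$.

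Now pass to $B$. Since $\mathrm{St}_u(w)=wu'$,
$$\mathrm{St}_u(mw^{d-1})=u^d\,u'^{\,d-1}\,bw^{d-1}.$$
This is nonzero, because $bw^{d-1}$ reduces to the top class $\mu w^{d-1}$ of $C$.

Borel's localization theorem says that every class in the kernel of the restriction $B\to H^*(P^\tau)[u]$ is killed by a power of $u$. So this restriction is injective. Suppose that every component of the fixed submanifold $P^\tau$ had dimension below $2d-1$. Then $mw^{d-1}$, which has degree $2d-1$, would restrict to a multiple of $u$, and $\mathrm{St}_u(mw^{d-1})$ would restrict to zero.

Therefore $P^\tau$ is the whole connected manifold $P$, and $\tau v=\pm v$ for every $v\in SM$. The reflection $\sigma\tau$ is conjugate to $\sigma$, so it has no fixed point. Hence $\tau=\mathrm{id}$, contradicting Lemma 2. ∎

**Lemma 5.** *Let $H=\mathbb F_2[x_1,\dots,x_k]/(f_1,\dots,f_k)$ satisfy the degree bounds of Lemma 3. Suppose also that $4\deg x_l\le d+5$ for all $l$, and that $\deg f_j+2^s\le d+1$ whenever $2^s<\deg f_j$. Then a model exists.*

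*Proof.* Lift the $x_l$ to $A$. By Lemma 3 this gives a surjection $F=\mathbb F_2[w,e,x_1,\dots,x_k]\to A$, whose kernel contains homogeneous elements $\tilde f_j\equiv f_j\pmod e$. Put $J=(\tilde f_1,\dots,\tilde f_k)$ and $\hat A=F/J$. Then $\hat A/e=H[w]$.

Since $H$ is finite dimensional, the $f_j$ form a regular sequence. Hence so do $e,\tilde f_1,\dots,\tilde f_k$, in any order, and $e$ is not a zero divisor in $\hat A$.

The map $H[w]\to C$ is injective below degree $d$. By induction on the degree, so is $\hat A\to A$. Dividing once by $e$, we obtain:

(∗) *An element of $\hat A$ of degree at most $d+1$ that vanishes in both $A$ and $H[w]$ is zero.*

It remains to define the squares on $\hat A$. For $0<i<\deg x_l$, choose $\mathrm{Sq}^ix_l\in F$ representing its value in $A$. Its degree is below $d$, so it also represents its value in $H[w]$. Set $\mathrm{Sq}^{\deg x_l}x_l=x_l^2$, set the higher squares to zero, and extend to $F$ by the Cartan formula. These operations are compatible with the maps to $A$ and to $H[w]$.

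Consider the Adem relation for $\mathrm{Sq}^a\mathrm{Sq}^bx_l$, where $a<2b$. If $b>\deg x_l$, both sides vanish. If $b=\deg x_l$, both sides equal $(\mathrm{Sq}^{a/2}x_l)^2$, read as zero for odd $a$. If $b<\deg x_l$, the relation has degree at most $4\deg x_l-4\le d+1$, and it holds modulo $J$ by (∗). Both sides of (3) are ring maps, so the Adem relations hold modulo $J$ on all of $F$.

Finally, we show that $\mathrm{Sq}^iJ\subset J$, by induction on $i$. By the Cartan formula it suffices to treat $\mathrm{Sq}^i\tilde f_j$, and the case $i\ge\deg f_j$ is clear. If $i<\deg f_j$ is a power of two, (∗) applies. Otherwise an Adem relation expresses $\mathrm{Sq}^i$, modulo $J$, through composites of lower squares, and the induction hypothesis applies. ∎

To finish the proof of Theorem 2, eliminate each generator that occurs linearly in a relation, together with that relation. Because $H$ is finite dimensional, each remaining $x_l$ has a pure power $x_l^a$ with $a\ge2$ in some relation. Thus
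$$2\deg x_l\le\max_j\deg f_j\le d/2+1\le d .$$
The hypotheses of Lemmas 3 and 5 follow, and Lemma 5 contradicts Lemma 4. ∎

## Proof of Theorem 3

Proposition 1 gives (a)⇒(b), and Section 5.1 gives (c)⇒(a). Assume (b), and suppose that (c) fails. Order the blocks so that $n_k$ is largest, and put $p=N-n_k\ge2$.

We use Borel's presentation of $H$ [4], with the classes of the last block eliminated. The generators are the $p$ Stiefel–Whitney classes of the first $k-1$ tautological bundles, and they have degree at most $N/2$. The $p$ relations are $h_{N-p+1},\dots,h_N$, where $\sum h_i$ is the inverse of the total Stiefel–Whitney class of the sum of those bundles.

**Case $p\ge3$.** We have $d\ge2N-2$ except for $\mathrm{Gr}(6,3)$:

- If $k=2$, then $d-2N+2=(p-2)(n_k-2)-2$.
- If $k\ge3$ and $n_k\ge2$, then $d\ge pn_k+p-1$, so $d-2N+2\ge(p-2)(n_k-1)-1\ge0$.
- If $n_k=1$, then $d=N(N-1)/2$ with $N\ge4$.

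Theorem 2 excludes all these manifolds. For $\mathrm{Gr}(6,3)$ we have $d=9$, generators of degrees $1,2,3$, and relations of degrees $4,5,6$. Lemma 5 applies directly and contradicts Lemma 4.

**Case $p=2$.** Here $M$ is $\mathrm{Gr}(N,2)$ or $\mathrm{Fl}(1,1,N-2)$, with $N\ge4$ and $d\ge2N-4$. So Lemma 3 applies. We will lift the inclusion $H\subset C$ to a map of unstable algebras $H\to A$. Then $H[w,e]$ is a model, contradicting Lemma 4.

Write $H=\Lambda/I$, where $I=(h_{N-1},h_N)$ and $\Lambda$ is $H^*(BO(2))$ or $H^*(BO(1)^2)$. The ideal $I$ is closed under the squares. We first lift $\Lambda\to C$ to a map of unstable algebras $\lambda:\Lambda\to A$. Classes of degree one lift uniquely, which settles the second case.

In the first case $\Lambda=\mathbb F_2[a,c]$, with $\deg a=1$, $\deg c=2$ and $\mathrm{Sq}^1c=ac$. Let $\beta=\mathrm{Sq}^1+a$, an operator with $\beta^2=0$. A lift $\tilde c$ satisfies $\beta\tilde c=e\eta$ for some $\eta\in\langle a,w\rangle$. Adding $e$ to $\tilde c$ adds $a+w$ to $\eta$, so we may assume $\eta\in\{0,a\}$. Since $\beta(ea)=ewa\ne0$, we must have $\eta=0$. This defines $\lambda$.

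It remains to show that $\lambda(I)=0$. Otherwise take the largest $r\ge1$ with $\lambda(I)\subset e^rA$, and let $Df\in C$ be the reduction of $\lambda(f)/e^r$. The map $D:I\to C$ is $\Lambda$-linear, and
$$Df=\sum_ib_iw^i\quad\Longrightarrow\quad D(\mathrm{Sq}\,f)=\sum_i\mathrm{Sq}(b_i)\,w^i(1+w)^{i+r}.\tag{5}$$

Let $j$ be the highest power of $w$ occurring in $D(I)$, in the basis $1,\dots,w^{d-1}$. It occurs in $Df$ for $f=h_{N-1}$ or $f=h_N$, so $j\le N-2r$. If $2j+r<d$, then (5) shows that $w^{2j+r}$ occurs in $D(\mathrm{Sq}^{j+r}f)$, contrary to the choice of $j$. Hence $2j+r\ge2N-4$, which forces $r=1$ and $j=N-2$. So
$$Dh_N=w^{N-2}+bw^{N-3}+\cdots,\qquad b\in H^1,$$
where dots denote lower powers of $w$. By (5),
$$D(\mathrm{Sq}^1h_N)=(N-1)w^{N-1}+(N-2)bw^{N-2}+\cdots,$$
$$D(\mathrm{Sq}^2h_N)=\tbinom{N-1}2w^{N}+\tbinom{N-2}2bw^{N-1}+\cdots.$$

Since $j<N-1<d$, the first identity forces $N$ to be odd. Hence $N\ge5$ and $N<d$. For odd $N$, Wu's formula gives $\mathrm{Sq}^1h_N=h_1h_N$. Comparing coefficients of $w^{N-2}$ then yields $b=h_1\ne0$.

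The two binomial coefficients differ by the odd number $N-2$, so one of them is odd. The second identity therefore contains a power of $w$ above $j$, a contradiction. ∎

## Proof of Theorem 4

Proposition 1 and Lemma 2 apply. Choose $v\in S_\theta M$ such that its orbit is free and $q(\theta,\gamma_v(\cdot))$ is not identically zero. This is possible because the first condition holds on a dense set and, by analyticity of $q$, the second holds on a nonempty open set.

On the ball of radius $1/2$ in $T_\theta M$, define $f(tv')=\pi\phi_tv'$ for unit vectors $v'$ and $0\le t\le1/2$. Since $\sigma\phi_{1/2}\sigma=\phi_{1/2}$, antipodal boundary points have the same image. We obtain a continuous map $f:\mathbb{RP}^d\to M$. For small $t>0$ it is a local diffeomorphism at $tv'$, because $f(tv')=\theta+tT(v')v'+O(t^2)$.

For every unit $v'$ we have $\ell(\theta,\gamma_{v'}(t))\in\mathbb Rv'$ for small $t$, and hence for all $t$ by analyticity. Using Lemma 1, choose a small $t>0$ such that $\theta'=f(tv)$ is a simple point of the closed curve $\gamma_v$ and $q(\theta,\theta')\ne0$. Then $\ell(\theta,\theta')$ is a nonzero multiple of $v$. So every preimage of $\theta'$ lies on the diameter through $v$. That diameter traverses $\gamma_v$ once, and therefore $tv$ is the only preimage. Thus $f$ has degree one mod 2.

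By Poincaré duality, $f^*$ embeds $H$ in $\mathbb F_2[w]/(w^{d+1})$. The set $\Sigma=\{i:H^i\ne0\}$ is then closed under sums not exceeding $d$, and under $i\mapsto d-i$. If $i\le j$ lie in $\Sigma$, so does $j-i=d-((d-j)+i)$. Hence $\Sigma$ consists of the multiples up to $d$ of its least positive element, and $H$ has one generator.

Finally, lift $f$ to the connected cover of $M$ corresponding to $f_*\pi_1(\mathbb{RP}^d)$. The lift has exactly one preimage, a regular one, at one point above $\theta'$, and it misses the other points above $\theta'$. The mod 2 degree does not depend on the point, so the cover has one sheet. Thus $\pi_1(M)$ is a quotient of $\mathbb Z/2$. ∎
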